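# The Maximum Bias of Projection Estimators of Multivariate Scatter at the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection estimator of Maronna, Stahel and Yohai fits a quadratic form to the median absolute values of all univariate projections. We study its largest asymptotic condition number when a $p$-variate normal distribution with known center is contaminated by an arbitrary mass $\varepsilon<1/2$. This maximum bias was known to lie between $2K-1$, which a point mass attains, and $K^2$, where $K$ is the squared ratio of the extreme values of the univariate scale. We prove that it equals $2K-1$ for $p=2$, and exceeds $2K-1$ for every $p\ge3$ and every $0<\varepsilon<1/2$. As $\delta=1-2\varepsilon\to0$, it is asymptotic to $0.685\ldots\,\delta^{-3}\log(1/\delta)$, uniformly in $p\ge3$. The true exponent of $K$ is therefore $3/2$. Two contaminating points attain this rate, including the constant, at a distribution where the estimate is unique. Smoothing the median lowers the exponent of $1/\delta$ from 3 to 2, the smallest possible for an equivariant estimator.

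*AMS subject classification:* 62H12, 62F35.

*Key words and phrases:* projection estimator, maximum bias, least favorable contamination, condition number.

## 1. INTRODUCTION

A high breakdown point guarantees that outliers have a bounded effect on a scatter matrix, but the bound may be large. Yohai and Maronna [11] found this for the minimum volume ellipsoid. Maronna, Stahel and Yohai [9] therefore proposed the projection estimator, which chooses $V$ so that $u^TVu$ is proportional, as nearly as possible, to a squared robust scale of $u^TX$.

They measured bias by a condition number and proved two results about it when the scale is a quantile of absolute values. Let $\sqrt{b_0}$ and $\sqrt{b_1}$ be the extreme values of the scale under contamination, and put $K=b_1/b_0$. The bias never exceeds $K^2$ [9, Theorem 3.2], and its maximum over point masses is $2K-1$ [9, Theorem 3.3]. Their comparison with other estimators uses the second value. For the median at the normal model with $\varepsilon=0.25$, the two values are 25.4 and 9.1. Their ratio tends to infinity as $\varepsilon\to1/2$.

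Maximum biases have since been found for other estimators. Adrover [2] treated M-estimators of scatter and showed that Tyler's is minimax among them. Zuo and Cui [12] treated projection depth weighted scatter matrices under point mass contamination. Adrover and Ruiz [3] obtained the bias curve of the deepest scatter matrix of Chen, Gao and Ren [4], whose breakdown point is $1/3$. For projection methods in regression and location, see Maronna and Yohai [10] and Zuo, Cui and Young [13]. We know of no result that narrows the gap left in [9].

We consider this gap for the median at the normal model with known center. The answer depends on the dimension. In the plane, the point mass value is the maximum bias. From dimension three on, it is too small at every contamination level. Near breakdown, the maximum bias for $p\ge3$ is asymptotic to
$$\Phi^{-1}(3/4)\,b_1/b_0^{3/2},$$
uniformly in $p$. Thus the exponent 2 in the bound $K^2$ can be lowered to $3/2$, and no further. We do not obtain the exact value for fixed $\varepsilon$ and $p\ge3$.

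The upper bounds start from a decomposition on the directions in which the fit is worst. This is the analogue for scale functionals of Ader's characterization of distance ellipsoids [1], in the form given by Grundbacher and Kobos [5]. The main work is to combine it with the fact that the scales of all projections come from a single contaminating distribution.

Section 2 gives the definitions and the decomposition, and Section 3 contains the main results. Section 4 shows that a different scale has a smaller bias near breakdown. Section 5 gives numerical values. The proofs are collected in the Appendix.

## 2. DEFINITIONS AND GENERAL RESULTS

Let $p\ge2$, $0<\varepsilon<1/2$, $\delta=1-2\varepsilon$, and
$$X\sim(1-\varepsilon)N_p(0,I)+\varepsilon H,$$
where $H$ is arbitrary. By equivariance, the choice of covariance matrix $I$ is no restriction. Write $s(u)$ for the median of $|u^TX|$.

**Definition 2.1.** A symmetric positive definite matrix $V$ *has ratio* $g$ if
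$$s(u)^2\le u^TVu\le g\,s(u)^2\qquad\text{for all }u. \tag{1}$$
It is a *solution* if it has the smallest possible ratio.

This is problem (P5) of [9]. Solutions exist [9, Theorem 2.3], and the other normalizations in that paper change them only by a scalar factor. Let $\gamma(V)$ be the largest eigenvalue of $V$ divided by the smallest. As in [9], all solutions count in the bias.

**Definition 2.2.** The *maximum bias* $B_p(\varepsilon)$ is the supremum of $\gamma(V)$ over all $H$ and all solutions $V$.

Let $\Psi=2\Phi-1$ be the distribution function of the absolute value of a standard normal variable. With $\alpha=\delta/(1+\delta)$, put
$$a=\Psi^{-1}(\alpha),\qquad m=\Psi^{-1}(1/2),\qquad b=\Psi^{-1}(1-\alpha),$$
$$K=\frac{b^2}{a^2},\qquad M=\frac{m^2}{a^2},\qquad q(z)=\frac{\Psi(z)-\alpha}{1-2\alpha}.$$
Thus $a^2=b_0$, $b^2=b_1$ and $1<M<K$. The function $q$ takes the values $0,\frac12,1$ at $a,m,b$. As $\delta\to0$,
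$$a\sim\sqrt{\pi/2}\,\delta,\qquad b^2\sim2\log(1/\delta). \tag{2}$$

**Lemma 2.1.** *On $u\ne0$ the function $s$ is continuous and $a\|u\|\le s(u)\le b\|u\|$. For $r>0$,*
$$s(u)\le r\iff H(|u^Tx|>r)\le q(r/\|u\|),$$
$$s(u)\ge r\iff H(|u^Tx|\ge r)\ge q(r/\|u\|).$$

Given a solution $V$ with ratio $g$, let $\lambda$ be its smallest eigenvalue. Let $P$ be the distribution of $y=V^{-1/2}x$ for $x\sim H$, and put
$$z(\theta)=\|\theta\|/\|V^{-1/2}\theta\|.$$
A unit vector $\theta$ is an *upper contact* if $s(V^{-1/2}\theta)=1$, and a *lower contact* if $s(V^{-1/2}\theta)=g^{-1/2}$.

**Lemma 2.2.** *Let $V$ be a solution.*

(i) *Its eigenvalues lie in $[a^2,gb^2]$, and $g\le K$.*

(ii) *$P(|\theta^Ty|>\|\theta\|)\le q(z(\theta))$ for all $\theta\ne0$.*

(iii) *There are finitely many upper contacts $\theta_i$ and lower contacts $w_j$, and positive weights with $\sum\pi_i=\sum\nu_j=1$, such that*
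$$\sum_i\pi_i\theta_i\theta_i^T=\sum_j\nu_jw_jw_j^T. \tag{3}$$
*The numbers $z_i=z(\theta_i)$ and $\zeta_j=z(w_j)/\sqrt g$ lie in $[a,b]$ and satisfy*
$$P(|\theta_i^Ty|\ge1)\ge q(z_i),\qquad P(|w_j^Ty|>g^{-1/2})\le q(\zeta_j), \tag{4}$$
$$\sum_j\nu_j\zeta_j^{-2}=g\sum_i\pi_iz_i^{-2}. \tag{5}$$

Part (i) gives $\gamma(V)\le gb^2/\lambda\le K^2$, which is the bound of [9]. To improve it, one has to show that $g$ cannot be too large when $\lambda$ is small.

## 3. THE MAXIMUM BIAS

In the plane, no contamination is worse than a point mass.

**Theorem 3.1.** *$B_2(\varepsilon)=2K-1$ for all $0<\varepsilon<1/2$.*

For $p\ge3$ we use the distribution $H_{c,\eta}$ with mass $\frac12$ at each of the points
$$a(\sqrt c,\ \pm\eta,\ 0,\dots,0)^T.$$
In the plane of the first and third coordinates it looks like a point mass, and this can force a large ratio $g$. Splitting the mass along the second coordinate lets the second eigenvalue stay small.

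**Lemma 3.2.** *Let $p\ge3$, $c\ge2K$, $\eta\ge0$, and*
$$v=\frac{K^2(c-1)}{K^2-2K+c},\qquad v'=\frac{K(c-K)}{K^2-2K+c}.$$
*Suppose that $v'\le M$ and*
$$\sqrt{c(M-1)}+\eta\sqrt{v-M}\le\sqrt{M(v-1)}, \tag{6}$$
$$\sqrt{c(K-1)}-\eta\sqrt{v-K}\le\sqrt{K(v-1)}, \tag{7}$$
$$\eta+\sqrt M\le\sqrt{1+(M-1)(c-1)/(K-1)}. \tag{8}$$
*Then $a^2\operatorname{diag}(v,1,v',\dots,v')$ is a solution for $H_{c,\eta}$, and its condition number is $v$.*

**Theorem 3.3.** *$B_p(\varepsilon)>2K-1$ for all $p\ge3$ and all $0<\varepsilon<1/2$.*

We do not claim that the solution in Lemma 3.2 is unique. For heavier contamination, a wider split produces a much larger bias, and the solution is then unique. No rule for choosing among solutions can remove this bias.

**Lemma 3.4.** *Let $p\ge3$ and $M\ge10$, which holds for $\varepsilon\ge0.4$. Put*
$$g=1+\frac ma-\frac am,\qquad c=\frac{m}{m+a}\,(gK-1).$$
*Then the only solution for $H_{c,\sqrt2}$ is $a^2\operatorname{diag}(gK,\,2g-1,\,1,\dots,1)$. Hence*
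$$B_p(\varepsilon)\ge K\Big(1+\frac ma-\frac am\Big).$$

Our main result says that this example is asymptotically least favorable, however large the dimension is.

**Theorem 3.5.**
$$\lim_{\varepsilon\uparrow1/2}\ \sup_{p\ge3}\left|\frac{B_p(\varepsilon)}{m\,b^2/a^3}-1\right|=0.$$
*Equivalently, uniformly in $p\ge3$,*
$$B_p(\varepsilon)\sim2m\,(2/\pi)^{3/2}\,\delta^{-3}\log(1/\delta),\qquad 2m\,(2/\pi)^{3/2}=0.685\ldots.$$

By (2), the point mass value has order $\delta^{-2}\log(1/\delta)$, and the bound $K^2$ has order $\delta^{-4}\log^2(1/\delta)$. Theorem 3.5 gives $\log B_p(\varepsilon)/\log K\to3/2$.

*Remark 3.1.* Symmetrizing $H$ about the origin leaves $s$ unchanged and makes the median of every projection zero. Our lower bounds therefore hold also for the median absolute deviation from the median, which is the scale used in the simulations of [9]. We prove the upper bounds only for known center.

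## 4. A SMOOTHER SCALE

The exponent 3 comes from the choice of scale. To see this, define the M-scale $\tilde s$ of a random variable $R$ by
$$E\exp\{-\tilde s^2/(2R^2)\}=1/2,$$
where the integrand is 0 at $R=0$. This is the median of $|R|$ times an independent Rayleigh variable. Let $\tilde B_p(\varepsilon)$ be the maximum bias when $\tilde s$ replaces $s$ in (1).

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $p\ge2$ and $1/4\le\varepsilon<1/2$,*
$$\tilde B_p(\varepsilon)\le C\,\delta^{-2}\log^4(1/\delta).$$

The exponent 2 cannot be lowered by any equivariant method. This follows from the usual two-point argument of Huber [7] and He and Simpson [6], which here takes the following form.

**Lemma 4.2.** *For $p\ge2$ and $0<\varepsilon<1/2$, every affine equivariant scatter functional has maximum condition number at least $\tan^2\{\pi/(4(1-\varepsilon))\}$ over the $\varepsilon$-contaminations of $N_p(0,I)$. This bound is asymptotic to $4/(\pi\delta)^2$.*

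## 5. NUMERICAL RESULTS

Table I evaluates the formulas of Section 3. The lower bounds are rounded down. For $\varepsilon\le0.3$ they come from Lemma 3.2 with the stated $(c,\eta)$, and for $\varepsilon\ge0.4$ from Lemma 3.4.

**TABLE I.** Maximum condition numbers at the normal model

| $\varepsilon$ | $B_2=2K-1$ | Lower bound, $p\ge3$ | $K^2$ | $(c,\eta)$ |
|---|---|---|---|---|
| 0.10 | 2.37 | 2.49 | 2.83 | (4.4, 0.19) |
| 0.20 | 5.59 | 6.54 | 10.9 | (9, 0.17) |
| 0.25 | 9.09 | 11.5 | 25.4 | (14.5, 0.155) |
| 0.30 | 16.0 | 21.6 | 72.3 | (25, 0.14) |
| 0.40 | 85.4 | 168 | 1870 | |
| 0.45 | 437 | 1470 | 48100 | |

At $\varepsilon=0.25$, two contaminating points already give a bias more than a quarter larger than any single point can.

## APPENDIX: PROOFS

*Notation.* We write $V(u)=u^TVu$. The norm $\|L\|$ of a matrix is its Frobenius norm, $f=\Psi'$, and $C$ denotes absolute constants that may change from line to line. The vector $e$ is a unit eigenvector of $V$ for $\lambda$, so that
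$$\|V^{-1/2}\theta\|\ge|\theta^Te|/\sqrt\lambda. \tag{9}$$

*Proof of Lemma 2.1.* The distribution function of $|u^TX|$ at $r$ is
$$(1-\varepsilon)\Psi(r/\|u\|)+\varepsilon-\varepsilon H(|u^Tx|>r).$$
It is strictly increasing on $r>0$. The median is therefore unique, and is continuous in $u$ by weak convergence. Comparing this function and its left limit with $1/2$ gives the two equivalences. The bounds follow from $q(a)=0$ and $q(b)=1$. ∎

*Proof of Lemma 2.2.* Part (i) follows from (1), Lemma 2.1, and the fact that $b^2I$ has ratio $K$. Part (ii), the ranges of $z_i$ and $\zeta_j$, and (4) follow from Lemma 2.1 with $u=V^{-1/2}\theta$.

On the ellipsoid $V(u)=1$, let $U_+$ and $U_-$ be the sets where the first and second inequalities in (1), respectively, are equalities. Both are compact, and both are nonempty because $g$ is minimal. Suppose that the convex hulls of $\{uu^T:u\in U_+\}$ and $\{uu^T:u\in U_-\}$ are disjoint. Separate them by a symmetric matrix $E$. After subtracting a multiple of $V$, we have $u^TEu>0$ on $U_+$ and $u^TEu<0$ on $U_-$. For small $t>0$, the matrix $V+tE$ then satisfies both inequalities in (1) strictly on the ellipsoid. This contradicts minimality.

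So the hulls meet, which gives (3). Multiplying (3) by $V^{-1}$ and taking traces gives (5). ∎

We need two inequalities for the normal distribution.

**Lemma A.1.** (i) *If $a\le z\le rz\le b$, then $\Psi(rz)-\Psi(z)\ge\Psi(ra)-\Psi(a)$.*

(ii) *If $\Pi_k\ge0$, $\sum\Pi_k=1$, $z_k>0$ and $\sum\Psi(z_k)\le1$, then*
$$\sum_k\sqrt{\Pi_k(1-\Pi_k)}\le m\Big(\sum_k\Pi_kz_k^{-2}\Big)^{1/2}.$$

*Proof.* The function $\log\{\Psi/(1-\Psi)\}$ is convex in $\log z$. Indeed, its slope is $zf/\{\Psi(1-\Psi)\}$, and the logarithmic derivative of this slope is
$$\Big(\frac1z-\frac f\Psi\Big)+\Big(\frac f{1-\Psi}-z\Big).$$
The first term is nonnegative because $f$ decreases, and the second by Mills' inequality.

(i) By this convexity, $\log\Psi^{-1}(h)$ is concave in $\log\{h/(1-h)\}$. Hence $\Psi^{-1}(h)\Psi^{-1}(1-h)\ge ab$ for $\alpha\le h\le1-\alpha$. Taking $h=\Psi(ra)$ gives $\Psi(b/r)\le1-\Psi(ra)$, which is the assertion for $z=b/r$. For $r>1$, the function $\Psi(rz)-\Psi(z)$ first increases and then decreases. Its minimum on $[a,b/r]$ is therefore at an endpoint.

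(ii) Put $h_k=\Psi(z_k)$, $d_k=(1-h_k)/h_k$ and $d=\sum\Pi_kd_k$. The tangent to the convex function at $z=m$ gives $m^2/z_k^2\ge d_k^\beta$, where $\beta=1/\{2mf(m)\}=1.166\ldots$. Since $1\le\beta\le2$, Jensen's inequality gives
$$m^2\sum\Pi_kz_k^{-2}\ge d^\beta\ge\min(d,d^2).$$
Let $Y=\sum\sqrt{\Pi_k(1-\Pi_k)}$. The Cauchy–Schwarz inequality and $\sum h_k\le1$ give both
$$Y^2\le\sum\frac{\Pi_k}{h_k}-\sum\frac{\Pi_k^2}{h_k}\le d$$
and
$$Y\le\sum_{k\ne l}\sqrt{\Pi_k\Pi_l}=\Big(\sum\sqrt{\Pi_k}\Big)^2-1\le\sum\frac{\Pi_k}{h_k}-1=d.$$
Thus $Y^2\le\min(d,d^2)$. ∎

*Proof of Theorem 3.1.* By [9, Theorem 3.3], a point mass attains $2K-1$. Suppose that a solution has eigenvalues $v>\lambda$ with $\gamma=v/\lambda>2K-1$. Since $v\le gb^2$ and $\lambda\ge a^2$,
$$\frac g\lambda-\frac1{a^2}>\frac1{a^2}-\frac1{b^2}\ge\frac1\lambda-\frac1{b^2}. \tag{10}$$
In particular $ga^2>\lambda$ and $g>1$.

Let $n(\varphi)$ be the unit vector at angle $\varphi\in(-\pi/2,\pi/2]$ from the eigenvector for $v$, and write $z(\varphi)$ for $z(n(\varphi))$. Then
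$$z(\varphi)^{-2}=\frac1\lambda-\Big(\frac1\lambda-\frac1v\Big)\cos^2\varphi, \tag{11}$$
so $z$ is even and strictly decreasing on $[0,\pi/2]$. Lower contacts have $z\ge a\sqrt g>\sqrt\lambda$. There is thus a $\psi\in[0,\pi/2)$ with $z(\psi)=a\sqrt g$, and the angles of all lower contacts lie in $[-\psi,\psi]$.

Let $\omega_-\le\omega_+$ be the extreme angles of the $w_j$ in (3). The quadratic form $\sin(\varphi-\omega_-)\sin(\omega_+-\varphi)$ is nonnegative at every $w_j$. By (3), it is nonnegative at some $\theta_i$, whose angle then lies in $[\omega_-,\omega_+]$. After a reflection if necessary, we have an upper contact at an angle $\theta$ and a lower contact at an angle $\omega$, with
$$0<\theta<\omega\le\psi.$$
Here $\theta\ne\omega$ because $g>1$, and $\theta\ne0$ because $z(\theta)^2\le b^2<v$. From (10), (11) and $z(\theta)\le b$ we obtain
$$\cos\psi>g^{-1/2}\cos\theta. \tag{12}$$

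Put $\theta'=\theta+\psi-\omega\in[\theta,\psi)$. For $0<\chi<\pi/2$,
$$\sin(\omega+\chi)\,n(\theta)=\sin(\theta+\chi)\,n(\omega)+\sin(\omega-\theta)\,n(-\chi).$$
The inequality
$$g^{-1/2}\sin(\theta+\chi)+\sin(\omega-\theta)<\sin(\omega+\chi)$$
is equivalent to $g^{-1/2}\cos\frac{\theta+\chi}2<\cos\big(\omega+\frac{\chi-\theta}2\big)$. By (12), it holds at $\chi=\theta'$, and so also at some $\chi>\theta'$. For this $\chi$, the event $|n(\theta)^Ty|\ge1$ implies that $|n(\omega)^Ty|>g^{-1/2}$ or $|n(-\chi)^Ty|>1$. Lemma 2.2 gives
$$q(z(\theta))\le q(ra)+q(z(\chi)),\qquad r=z(\omega)/z(\psi)\ge1.$$
Since $z(\chi)<z(\theta')$, it follows that
$$\Psi(z(\theta))-\Psi(z(\theta'))<\Psi(ra)-\Psi(a). \tag{13}$$

On the other hand, with $t=\tan\varphi$,
$$-(\log z)'(\varphi)=\frac{(\gamma-1)t}{1+\gamma t^2}.$$
This decreases for $\gamma t^2\ge1$, that is, for $z^2\le(v+\lambda)/2$. Now $(v+\lambda)/2>K\lambda\ge b^2\ge z(\theta)^2$, so $\log z$ is convex on $[\theta,\pi/2)$. The intervals $[\theta,\theta']$ and $[\omega,\psi]$ have equal length, and $\theta<\omega$. Therefore $z(\theta)/z(\theta')\ge r$, and
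$$a\le z(\theta')\le rz(\theta')\le z(\theta)\le b.$$
Lemma A.1(i) now contradicts (13). ∎

In the next three proofs we divide the data by $a$ and take $\|u\|=1$. The two absolute projections of $H_{c,\eta}$ are
$$d_\pm=\big|\sqrt c\,|u_1|\pm\eta|u_2|\big|.$$
Lemma 2.1 gives $1\le s(u)^2\le K$ and the following criteria.

(U) $s(u)^2\le t$ if either $1\le t<M$ and $d_+^2\le t$, or $M\le t<K$ and $d_-^2\le t$.

(L) $s(u)^2\ge t$ if either $1<t\le M$ and $d_+^2\ge t$, or $M<t\le K$ and $d_-^2\ge t$.

*Proof of Lemma 3.2.* Put $g=v/K$ and $V=\operatorname{diag}(v,1,v',\dots,v')$. Direct calculation shows that $v'\ge1$ and $2K-1\le v<c$. It also shows that the affine function $\ell(\tau)=v'+(v-v')\tau$ satisfies
$$\ell(1/c)=g,\qquad\ell(K/c)=K,\qquad\ell(1)=gK. \tag{14}$$
Moreover,
$$V(u)=\ell(u_1^2)-(v'-1)u_2^2. \tag{15}$$

We first show that $s(u)^2\le t=V(u)$, and may assume that $t<K$. We have
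$$|u_1|\le\beta_1=\sqrt{\frac{t-1}{v-1}},\qquad|u_2|\le\beta_2=\sqrt{\frac{v-t}{v-1}}.$$
Define $\varphi_t$ by $\cos\varphi_t=\beta_1\sqrt{v/t}$ and $\sin\varphi_t=\beta_2/\sqrt t$. This angle decreases from $\pi/2$ as $t$ increases from 1, and
$$(\sqrt c\,\beta_1\pm\eta\beta_2)/\sqrt t=\sqrt{c/v}\,\cos\varphi_t\pm\eta\sin\varphi_t.$$

With the plus sign, the right side is a concave function of the angle on $[0,\pi/2]$. It exceeds 1 at 0, and by (6) is at most 1 at $\varphi_M$. It is therefore at most 1 on $[\varphi_M,\pi/2]$. This gives $d_+^2\le t$ for $t\le M$, and also $\eta\le1$.

With the minus sign, the right side decreases in the angle. By (7), it is at most 1 for $t\le K$. Fix $t\in[M,K)$, so that $t\ge v'$. By (15),
$$\sqrt c\,|u_1|-\eta|u_2|=\Big\{\frac{c\,(t-v'+(v'-1)u_2^2)}{v-v'}\Big\}^{1/2}-\eta|u_2|,$$
which is convex in $|u_2|\in[0,\beta_2]$. We have just seen that it is at most $\sqrt t$ at $\beta_2$. The same holds at 0, because the inequality $c(t-v')/(v-v')\le t$ is linear in $t$ and holds at $t=v'$ and, by (14), at $t=K$. The expression is also at least $-\eta\ge-\sqrt t$. Thus $d_-^2\le t$, and (U) applies.

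Next let $t=V(u)/g$. Then $t\le K$, and we may assume that $t>1$. By (14) and (15),
$$cu_1^2\ge1+k(t-1),\qquad k=\frac{c-1}{K-1}>1.$$
Hence $d_+^2\ge t$. The function $\sqrt{1+k(t-1)}-\sqrt t$ increases for $t\ge1$, so (8) gives $d_-^2\ge t$ for $t>M$. By (L), $V$ has ratio $g$.

Finally, let $V'$ have ratio $g'$. On the plane of the first and third coordinates, $s(u)^2=\min\{K,\max(1,cu_1^2)\}$. On this plane, the average of $V'(u)$ over the sign of $u_3$ is affine in $u_1^2$. It is at most $g'$ at $1/c$, at least $K$ at $K/c$, and at most $g'K$ at 1. Since $1/c<K/c<1$, comparison with (14) gives $g'\ge g$. ∎

*Proof of Theorem 3.3.* At $c=2K$ we have $v=2K-1$ and $v'=1<M$. With $\eta=0$, conditions (6) and (8) are strict and (7) is an equality. All three are therefore strict for some small $\eta>0$. They remain so when $c$ is increased slightly, and $v$ is strictly increasing in $c$. ∎

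*Proof of Lemma 3.4.* Put $v=gK$, $c_0=\sqrt M/(\sqrt M+1)$ and $V=\operatorname{diag}(v,2g-1,1,\dots,1)$. Then $c=c_0(v-1)$ and
$$g>3.8,\qquad\frac34<c_0<1,\qquad c_0+\frac1{g-1}=\frac M{M-1},$$
$$V(u)-1=(v-1)u_1^2+2(g-1)u_2^2.$$

Let $t=V(u)$. By the Cauchy–Schwarz inequality, $d_+^2\le M(t-1)/(M-1)$, which is at most $t$ for $t\le M$. Also $d_-^2\le\max(cu_1^2,2u_2^2)\le t$. By (U), $s(u)^2\le V(u)$.

Now let $t=V(u)/g\le K$. For $t>1$,
$$d_+^2\ge cu_1^2+2u_2^2\ge\frac{gt-1}{g-1}\ge t.$$
For $t>M\ge10$, we have $cu_1^2\ge c_0g(t-2)\ge9t/4$. Hence $d_-\ge\frac32\sqrt t-\sqrt2\ge\sqrt t$. By (L), $V$ has ratio $g$.

Put $\tau=(M-g)/(v-1)$. Then $0<\tau<1/g<1/2$ and $c\tau=(\sqrt M-1)^2$. Let $e_1,e_2$ be the first two coordinate vectors, and let $n$ be any unit vector orthogonal to both. The unit vectors
$$\pm\sqrt\tau\,e_1\pm e_2/\sqrt2\pm\sqrt{1/2-\tau}\;n$$
have $d_+^2=M$, so $s^2\ge M$ at these vectors. The vectors $(e_2\pm n)/\sqrt2$ have $d_+=1$, so $s^2=1$ at those. If $V'$ has ratio $g'$, averaging over signs gives
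$$M\le\frac{V'(e_2)+V'(n)}2+\tau\{V'(e_1)-V'(n)\}\le g'+\tau(g'K-1).$$
The right side equals $M$ when $g'=g$. Hence $g'\ge g$, and $V$ is a solution.

If $g'=g$, equality forces $V'(e_1)=gK$, $V'(e_2)=2g-1$, and $V'(n)=1$ for every such $n$. The eigenvalues of $V'$ lie in $[1,gK]$, so $e_1$ and all the $n$ are eigenvectors. Thus $V'=V$. ∎

The following lemma is the key to Theorem 3.5. One small eigenvalue forces most of the contamination in $\{|\theta^Ty|\ge1\}$ to be close to $\pm\theta$, in a sense that does not involve the dimension.

**Lemma A.2.** *Let $\varepsilon\ge0.45$ and let $V$ be a solution.*

(i) *If $\|v\|<1$, then $P(|v^Ty|\ge1)\le4\sqrt\lambda\,(1-\|v\|^2)^{-1/2}$.*

(ii) *Let $\|\theta\|=1$ and $\tilde y=\operatorname{sign}(\theta^Ty)\,y$. For every matrix $L$ with $p$ columns and every $0<r\le1$,*
$$P\big(|\theta^Ty|\ge1,\ \|L(\tilde y-\theta)\|>4r\|L\|\big)\le72\sqrt\lambda/r.$$

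*Proof.* For $\varepsilon\ge0.45$ we have $q(z)\le z$. By Lemma 2.2(ii) and (9),
$$P(|v^Ty|\ge1)\le\sqrt\lambda/|v^Te|\qquad\text{for }\|v\|<1.$$
Put $d=(1-\|v\|^2)^{1/2}$. If $|v^Te|\ge d/4$, this proves (i). Otherwise the vectors $v_\pm=v\pm\frac34de$ satisfy $\|v_\pm\|<1$ and $|v_\pm^Te|\ge d/2$. Since $|v^Ty|\le\max_\pm|v_\pm^Ty|$, part (i) follows again.

For (ii), take a unit vector $\xi$ and put
$$k=1+r\xi^T\theta+r^2\in[3/4,3],\qquad v=(\theta+r\xi)/k.$$
Since $k^2\ge\|\theta+r\xi\|^2+r^2$, we have $1-\|v\|^2\ge r^2/9$. If $|\theta^Ty|\ge1$ and $\xi^T(\tilde y-\theta)>r$, then $v^T\tilde y>1$. Applying (i) for $\xi$ and $-\xi$, and rescaling, we obtain for every vector $\xi$
$$P\big(|\theta^Ty|\ge1,\ |\xi^T(\tilde y-\theta)|>r\|\xi\|\big)\le24\sqrt\lambda/r. \tag{16}$$

Now take $\xi=L^TZ$, with $Z$ a standard normal vector. Fix $y$ in the event in (ii). With probability at least $0.6$, we have $|\xi^T(\tilde y-\theta)|\ge\|L(\tilde y-\theta)\|/2$. With probability at least $3/4$, we have $\|\xi\|\le2\|L\|$. So $y$ belongs to the event in (16) with probability at least $1/3$. Fubini's theorem gives (ii). ∎

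*Proof of Theorem 3.5.* Lemma 3.4 gives the lower bound. If the upper bound fails, there are a constant $\kappa>m$ and a sequence of values $\varepsilon\to1/2$, dimensions, contaminations and solutions with
$$\gamma(V)\ge\kappa b^2/a^3.$$
All limits below are along this sequence, and all estimates are uniform in the indices $i,j$. By Lemma 2.2(i),
$$\frac\lambda{ga^2}\le\frac a\kappa,\qquad ga\ge\kappa,\qquad\lambda\le\frac{ab^2}\kappa. \tag{17}$$
Put $\rho=a^{-1/4}\sqrt\lambda$. By (2) and (17),
$$a^{3/4}\le\rho\to0,\qquad\frac{b\rho}{a\sqrt g}\to0. \tag{18}$$

Take the decomposition (3), and put
$$S=\sum\pi_iz_i^{-2}\ge b^{-2},\qquad T=\sum\nu_j\zeta_j^{-2}=gS.$$
Note that $T\ge\kappa/(ab^2)\to\infty$. Let $\Theta$ and $W$ be the matrices with columns $\sqrt{\pi_i}\,\theta_i$ and $\sqrt{\nu_j}\,w_j$. Since $\Theta\Theta^T=WW^T$, we have $W=\Theta O$ for a matrix $O$ of operator norm at most 1. Put
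$$\Lambda=\operatorname{diag}(\zeta_j^{-2}),\qquad L=O\Lambda W^T,\qquad N=\Theta L=W\Lambda W^T,$$
and denote the rows of $L$ by $\xi_i^T$. Then
$$T=\operatorname{tr}N=\sum_i\sqrt{\pi_i}\,\xi_i^T\theta_i,\qquad\|L\|^2\le\sum_j\nu_j\zeta_j^{-4}\le T/a^2. \tag{19}$$
By (18),
$$\rho\sqrt T/a=o(T),\qquad\rho\sqrt S\,\sqrt T/a=o(T). \tag{20}$$

Fix $\tau\in(0,1)$. We split the sum in (19) into three parts, according as $z_i\le\rho$, $\rho<z_i\le\tau$, or $z_i>\tau$.

*Step 1: the terms with $z_i\le\rho$.* Their weights $\pi_i$ total at most $\rho^2S$. By the Cauchy–Schwarz inequality and (20), they contribute at most $\rho\sqrt S\,\|L\|=o(T)$.

*Step 2: estimates for $z_i>\rho$.* Put
$$A_i=\{|\theta_i^Ty|\ge1\},\qquad h_i=q(z_i),\qquad r_i=\sqrt\lambda/h_i.$$
We have $P(A_i)\ge h_i$ by (4). Since $\alpha\le a=o(\rho)$, eventually
$$h_i\ge\Psi(z_i)-\alpha\ge\tfrac12\min(z_i,1),\qquad r_i\le2a^{1/4}.$$
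Apply Lemma A.2(ii) with $\theta=\theta_i$ and $r=288r_i$. For each matrix or row vector $L'$, it gives
$$\|L'(\tilde y-\theta_i)\|\le Cr_i\|L'\| \tag{21}$$
on $A_i$, outside a set of probability at most $h_i/4$.

Suppose that $\zeta_j\le h_i/2$. Then $P(|w_j^Ty|>g^{-1/2})\le h_i/2$ by (4). Some $y\in A_i$ therefore satisfies both $|w_j^Ty|\le g^{-1/2}$ and (21) with $L'=w_j^T$. Hence
$$|w_j^T\theta_i|\le g^{-1/2}+Cr_i.$$
For all other $j$, we have $|w_j^T\theta_i|/\zeta_j\le2/h_i\le2r_i/a$. Since $\|L\theta_i\|^2\le\sum_j\nu_j\zeta_j^{-4}(w_j^T\theta_i)^2$, the two cases give
$$\|L\theta_i\|\le\frac{\sqrt T}a\,(g^{-1/2}+Cr_i), \tag{22}$$
$$0\le\theta_i^TN\theta_i\le T(g^{-1/2}+Cr_i)^2+4/h_i^2. \tag{23}$$

*Step 3: the terms with $\rho<z_i\le\tau$.* All sums in this step are over these indices. Apply (21) with $L'=L$ and $L'=\xi_i^T$, and use (19) and (22). There is a set $A_i'\subset A_i$ of probability at least $h_i/2$ on which
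$$\|Ly\|\le D_i:=\frac{C\sqrt T}a\,(g^{-1/2}+r_i),\qquad|\xi_i^Ty|\ge t_i:=\big(|\xi_i^T\theta_i|-Cr_i\|\xi_i\|\big)_+.$$
Since $\sum(\xi_i^Ty)^2\le\|Ly\|^2$, we have $\sum1_{A_i'}(y)\,t_i^2/D_i^2\le1$ for every $y$. Integration gives $\sum h_it_i^2/D_i^2\le2$.

Using $h_i\ge z_i/2$, (17) and (18), we also have
$$\frac{D_i^2}{h_i}\le\frac{CTg}{z_i^2}\Big\{\frac{z_i}{(ga)^2}+\frac\lambda{ga^2z_i}\Big\}\le\frac{CTg}{z_i^2}\,(\tau+a^{1/4}).$$
Therefore
$$\sum\sqrt{\pi_i}\,t_i\le\Big(2\sum\pi_iD_i^2/h_i\Big)^{1/2}\le CT\sqrt\tau+o(T).$$
In addition, $\sum\sqrt{\pi_i}\,r_i\|\xi_i\|\le2\sqrt{\lambda S}\,\|L\|=o(T)$ by (20). These terms thus contribute at most $CT\sqrt\tau+o(T)$.

*Step 4: the terms with $z_i>\tau$.* If there are any, group them as follows. Among the indices not yet assigned, choose one, $k$, with the largest $z_k$, and call it a *leader*. Let $J_k$ consist of all unassigned $i$ with $\min_\pm\|\theta_i\pm\theta_k\|\le\rho$. Repeat until all are assigned. Changing the signs of $\theta_i$ and $\xi_i$ together where necessary, we may assume that $\|\theta_i-\theta_k\|\le\rho$ on $J_k$. Put $\Pi_k=\sum_{i\in J_k}\pi_i$.

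Let $k\ne l$ be leaders. On $A_k\cap A_l$, one of the vectors $v=(\theta_k\pm\theta_l)/2$ satisfies $|v^Ty|\ge1$. Both vectors have $1-\|v\|^2>\rho^2/4$. By Lemma A.2(i),
$$P(A_k\cap A_l)\le16a^{1/4}.$$
Since $P(A_k)\ge\tau/2$, Bonferroni's inequality shows that eventually there are fewer than $\lceil4/\tau\rceil$ leaders. Applied again, it gives $\sum_kP(A_k)\le1+o(1)$. Hence
$$\sum_k\Psi(z_k)\le1+o(1), \tag{24}$$
where sums over $k$ run over the leaders.

Replacing each $\theta_i$ by the vector $\theta_k$ of its leader changes this part of (19) by at most $\rho\|L\|=o(T)$. By (23), $\theta_k^TN\theta_k=o(T)$. Since $N=\Theta L$,
$$\sum_{i\in J_k}\sqrt{\pi_i}\,\xi_i^T\theta_k=\Pi_k\,\theta_k^TN\theta_k+\sum_{\text{all }i}\sqrt{\pi_i}\,\big\{1_{J_k}(i)-\Pi_k\,\theta_i^T\theta_k\big\}\,\xi_i^T\theta_k.$$
The expression in braces has absolute value at most $1-\Pi_k+\rho^2/2$ on $J_k$, and at most $\Pi_k$ elsewhere. By the Cauchy–Schwarz inequality, the last sum is at most
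$$\big\{\sqrt{\Pi_k(1-\Pi_k)}+\rho^2/2\big\}\,\|L\theta_k\|.$$
Eventually $r_k\le\rho$. By (20) and (22), $\|L\theta_k\|\le\sqrt S/a+o(T)$ and $\rho^2\|L\theta_k\|=o(T)$. The terms with $z_i>\tau$ therefore contribute at most
$$\frac{\sqrt S}a\sum_k\sqrt{\Pi_k(1-\Pi_k)}+o(T). \tag{25}$$

The weight outside all the groups is at most $\tau^2S$. Add it to one of the $\Pi_k$, and call the new weights $\Pi_k'$. These sum to 1. The sum in (25) decreases by at most $\tau\sqrt S$, and the choice of leaders gives $\sum\Pi_k'z_k^{-2}\le S$. We claim that
$$\sum_k\sqrt{\Pi_k'(1-\Pi_k')}\le(m+o(1))\sqrt S.$$
With one leader, the left side is zero. With two or more, (24) and $z_k>\tau$ confine all the $z_k$ to a fixed compact interval. Multiplying them by a suitable factor $1-o(1)$ then makes $\sum\Psi(z_k)\le1$, and the claim follows from Lemma A.1(ii).

Thus (25) is at most $(m+\tau+o(1))S/a+o(T)$. Also $S/a=T/(ga)\le T/\kappa$ by (17).

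*Conclusion.* Add the three parts of (19), divide by $T$, and pass to the limit. We obtain
$$1\le\frac{m+\tau}\kappa+C\sqrt\tau.$$
Since $\kappa>m$, this is false for small $\tau$. The second form of the theorem follows from (2). ∎

*Proof of Theorem 4.1.* For standard normal $Z$ and $r\ge0$, we have $E\exp\{-r^2/(2Z^2)\}=e^{-r}$. Put
$$\tilde a=\log(1+\delta),\qquad\tilde b=\log(1+1/\delta),\qquad\tilde q(z)=\frac{1-e^{\tilde a-z}}{2\varepsilon}\le2z.$$
The function $\tilde s(u)$ is continuous on $u\ne0$ and lies between $\tilde a\|u\|$ and $\tilde b\|u\|$. Moreover, $\tilde s(u)\le r$ if and only if
$$E_H\exp\{-r^2/(2(u^Tx)^2)\}\le\tilde q(r/\|u\|),$$
with equality when $\tilde s(u)=r$.

The proofs of Lemma 2.2(i), (3) and (5) apply with $\tilde a,\tilde b$ in place of $a,b$. By (5), some upper contact $\theta$ has $z=z(\theta)\ge\tilde a\sqrt g$. Hence
$$\gamma(V)\le\frac{g\tilde b^2}\lambda\le\frac{\tilde b^2}{\tilde a^2}\cdot\frac{z^2}\lambda.$$
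Since $\tilde a\ge\delta/2$ and $1<\tilde b\le2\log(1/\delta)$, it suffices to prove that $z\le C\tilde b\sqrt\lambda$.

This is clear if $z\le2\tilde a$. Otherwise,
$$h:=E\exp\{-1/(2(\theta^Ty)^2)\}=\tilde q(z)\ge\tfrac13\min(z,1)\ge\delta/3.$$
Put $t=(1+\log(1/h))^{-1/2}$, so that $1\le1/t\le C\tilde b^{1/2}$. If $|\theta^Te|\ge t/2$, then (9) gives $z\le2\sqrt\lambda/t$, which suffices.

If $|\theta^Te|<t/2$, put $v_\pm=\theta\pm te$ and $r^2=1+2t^2$. Then $\|v_\pm\|\le r$, $|v_\pm^Te|\ge t/2$, and $|\theta^Ty|\le\max_\pm|v_\pm^Ty|$. Jensen's inequality, (1) and (9) give
$$e^{-2}h\le h^{r^2}\le\sum_\pm E\exp\{-r^2/(2(v_\pm^Ty)^2)\}\le C\sqrt\lambda/t.$$
For $z\le1$, this yields $z\le3h\le C\sqrt{\lambda\tilde b}$. For $z>1$, we have $h\ge1/3$ and $t\ge1/2$. Then $\lambda\ge1/C$, and $z\le\tilde b\le C\tilde b\sqrt\lambda$. ∎

*Proof of Lemma 4.2.* Put $t=\tan\{\pi/(4(1-\varepsilon))\}$. Let $f_1,f_2$ be the centered normal densities with covariance matrices
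$$\Sigma_1=\operatorname{diag}(t,1/t,1,\dots,1),\qquad\Sigma_2=\operatorname{diag}(1/t,t,1,\dots,1).$$
We have $f_1>f_2$ exactly when $|x_1|>|x_2|$. Hence
$$\int\max(f_1,f_2)=\frac4\pi\arctan t=\frac1{1-\varepsilon}.$$
So $(1-\varepsilon)\max(f_1,f_2)$ is a density, and is an $\varepsilon$-contamination of both models. Let $V$ be the value of the functional at this density. The condition numbers of $\Sigma_k^{-1/2}V\Sigma_k^{-1/2}$, $k=1,2$, are at least $t^2V_{22}/V_{11}$ and $t^2V_{11}/V_{22}$, respectively. One of them is at least $t^2$, and equivariance completes the proof. ∎
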